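\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\xs}{x^{*}}
\newcommand{\Prop}{\mathcal{P}}
\newcommand{\lb}{\operatorname{lb}}
\newcommand{\ub}{\operatorname{ub}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\NC}{\mathsf{NC}}

\title{Limits of Batched Rounding: Lower Bounds for Violation-Guided and General-Integer CPR in Every Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
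\maketitle

\begin{abstract}
Constraint-propagation rounding (CPR), the rounding step of the feasibility pump~2.0, fixes one variable at a time and propagates each fixing. Liu, Lu and Mazumder recently showed how to fix a batch of variables at once so that the output is still a CPR rounding for \emph{some} order. They also proposed a violation-guided rule for choosing values, which they do not apply to the batch. In their model of exact propagation, we prove worst-case limits on extending this guarantee. For the violation-guided rule on $n$ binaries and any fixed $\delta\in(0,\frac12)$, it is $\PP$-hard to agree with the rounding of some order in $n/2+n^{1/2+\delta}$ coordinates, even when every propagation ends after one sweep over the rows. A random guess already agrees in about $n/2$. A black-box rounder, which sees the rows only through propagated integer domains and violation scores, needs $n/4-1$ calls on instances where sequential CPR makes $n/2$. For the nearest-value rule, we construct mixed-integer instances with $n$ general integers and one fractional LP coordinate on which all orders produce the same values up to permutation. Computing any CPR rounding of these instances is $\PP$-hard, although every propagation ends after $O(\log n)$ sweeps. With domains of size $O(n^2p^2)$, a black-box rounder making $p$ calls per round needs $n-1$ rounds, which sequential CPR attains with one call per round.
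\end{abstract}

%======================================================================
\section{Introduction}
\label{sec:intro}

A mixed-integer linear program (MILP) has the form
\begin{equation}\label{eq:milp}
\min\{c^\top x \;:\; A_{\mathrm{ineq}}x\le b_{\mathrm{ineq}},\; A_{\mathrm{eq}}x=b_{\mathrm{eq}},\; x\in B_0,\; x_j\in\Z\ (j\in I)\},
\end{equation}
where $B_0$ is a box and $I$ is the set of integer variables. The feasibility pump~\citep{FGL} looks for a feasible solution by repeatedly rounding a point $\xs$ of the linear programming (LP) relaxation and projecting the result back onto the relaxation. Since FP~2.0~\citep{FP20}, the standard rounding step has been constraint-propagation rounding (CPR). It fixes the integer variables one after another and tightens the remaining domains after each fixing.

Recent pumps compute the projection with a first-order method~\citep{Scylla,cuOpt,PDFP}. When that method runs on a GPU, the sequential rounding becomes a bottleneck. Liu, Lu and Mazumder~\citep{PDFP} address it with a \emph{guarded rounder}, which fixes all LP-integral coordinates in one propagation and falls back to sequential CPR if this batch fails. They prove that, with exact propagation, the output is always the one that sequential CPR returns for some order of the variables~\citep[Sect.~6.2]{PDFP}. They also introduce a \emph{violation-guided rule}, which gives each variable the value that adds the least constraint violation.

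Two sequential steps remain in this design. The violation-guided rule is applied to one variable at a time, and a failed batch costs a full sequential run. The guarantee appears to leave room to improve both, because the rounder may choose the order, and this freedom often turns a sequential greedy procedure into a parallel one. The greedy maximal independent set is $\PP$-complete in a prescribed order~\citep{Cook}, but its outcome for some order can be found in polylogarithmic parallel time~\citep{Luby}. Likewise, on binary programs where CPR never meets a contradiction, $O(\sqrt n)$ rounds of propagations suffice for the nearest-value rule (Section~\ref{sec:related}).

We show that with the violation-guided rule, and also with general integers, the freedom to choose the order no longer removes the sequential bottleneck. Both of our constructions assign the steps of a computation to variables during the run: whichever variables the rounder picks next must carry out the next step. We obtain the following results, all in the exact model of~\citep{PDFP}.
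\begin{enumerate}[nosep]
\item \textbf{Lower bounds for the violation-guided rule} (Section~\ref{sec:viol}). Unless $\PP=\NC$, no $\NC$ algorithm agrees with the violation-guided rounding of some order in $n/2+n^{1/2+\delta}$ of the $n$ coordinates, for any fixed $\delta\in(0,\frac12)$. This holds on pure-binary instances whose propagation takes one sweep, and random guessing shows that the constant $\frac12$ is best possible for randomized algorithms. On a mixed-binary variant, every order yields integer values that extend to a feasible solution, yet finding any feasible solution is $\PP$-hard. For black-box rounders, we show without complexity assumptions that the worst-case number of calls is linear in $n$.
\item \textbf{Lower bounds for general integers} (Section~\ref{sec:gen}). We transform a greedy packing computation in a prescribed order into a MILP, with auxiliary continuous variables, on which nearest-value CPR carries out that computation in every order. The LP point is the unique solution of a pump projection and has one fractional coordinate. It follows that computing any CPR rounding is $\PP$-hard even when propagation takes $O(\log n)$ sweeps. For every $p$, there are such instances with $n$ general integers and domains of size $O(n^2p^2)$ on which a black-box rounder with $p$ calls per round needs $n-1$ rounds. On them, batching cannot save a single round over sequential CPR.
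\end{enumerate}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:background} defines CPR and our two models of a rounder. Sections~\ref{sec:viol} and~\ref{sec:gen} prove the results, and Section~\ref{sec:conclusion} states what remains open.

%======================================================================
\section{Related work}
\label{sec:related}

In this section, we place our results among those on parallel rounding and parallel greedy algorithms, and name the sources of the techniques we use.

\paragraph{Batched rounding and parallel propagation.}
The closest work is the guarded rounder of~\citep{PDFP}, whose model and notion of exactness we adopt. NVIDIA's cuOpt~\citep{cuOpt} also rounds variables in bulks, without aiming to reproduce sequential CPR. Sofranac, Gleixner and Pokutta~\citep{Sofranac} run each sweep of propagation on the GPU and point out that a cascade of implications can need many sweeps. Propagation to a fixed point is in general $\PP$-complete; see Kasif~\citep{Kasif} for arc consistency. Our hardness results do not rest on this fact, since propagation on our instances takes one sweep or logarithmically many.

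\paragraph{Greedy procedures with a free order.}
The classical $\PP$-completeness results for greedy algorithms prescribe the order~\citep{Cook,GHR}. They do not apply to a rounder that chooses it, as the maximal independent set shows for both a chosen and a random order~\citep{Luby,BFS}. Karp, Upfal and Wigderson~\citep{KUW} find a maximal set of any independence system on $n$ elements with a randomized algorithm that uses $O(\sqrt n)$ rounds of queries. This applies to nearest-value CPR on binary programs where no order meets a contradiction. There, the sets of variables that can keep their nearest values without a propagation contradiction form an independence system, and processing a maximal set first determines a CPR rounding. A free order also gives polynomial speedups for autoregressive sampling, with only polylogarithmic dependence on the domain size~\citep{AGR,Autospec}. We are not aware of earlier lower bounds for CPR that hold in every order on instances whose propagation is easy.

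\paragraph{Techniques.}
Letting whichever process is scheduled advance a shared computation is an idea from wait-free synchronization~\citep{Herlihy}. Convexifying a function of binary variables by a quadratic goes back at least to Hammer and Rubin~\citep{HammerRubin}. Section~\ref{sec:gen} writes a dynamic program as linear inequalities, as in~\citep{MRC}, and hides one piece of the instance per round, as in~\citep{KUW,Nemirovski}.

%======================================================================
\section{Background}
\label{sec:background}

In this section, we recall the model of CPR from~\citep[Sect.~6]{PDFP} and define the rounders to which our bounds apply.

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$ and $(a)_+=\max\{a,0\}$, and $e_j$ is the unit vector of $x_j$. A \emph{box} gives each variable a domain $[\lb,\ub]$, with integer endpoints for an integer variable.

\subsection{Sequential CPR and its two rules}

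Bound strengthening for a row $\sum_ja_jx_j\le b$ bounds each term $a_jx_j$ by $b$ minus the minimum of the other terms over the box, and rounds the bound inward if $x_j$ is an integer variable. An equation acts as two inequalities. A \emph{sweep} applies all rows to the same box simultaneously. We denote by $\Prop(B)$ the largest box inside $B$ that no row tightens, which may be empty. Propagation is \emph{sound}: $\Prop(B)$ contains every feasible solution of~\eqref{eq:milp} that lies in $B$. Throughout, we work under Assumption~6.2 of~\citep{PDFP}.

\begin{assumption}\label{ass:exact}
Propagation computes $\Prop$ in exact arithmetic and reports whether the result is empty. The initial box satisfies $\Prop(B_0)=B_0$.
\end{assumption}

Sequential CPR starts from $B=B_0$ and visits the integer variables in a given order. If $x_j$ is not yet fixed, it makes a \emph{decision}: it chooses an integer $v$ in the domain of $x_j$ and replaces $B$ by $\Prop(B\cap\{x_j=v\})$. The \emph{plain}, or nearest-value, rule chooses the $v$ nearest to $\xs_j$.

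For the violation-guided rule~\citep[Sect.~6.5]{PDFP}, let $\sigma$ hold the values of the integer variables that are fixed in $B$, with zeros in all other coordinates. Define the total violation and the score by
\[
V(\sigma):=\big\|(A_{\mathrm{ineq}}\sigma-b_{\mathrm{ineq}})_+\big\|_1+\big\|A_{\mathrm{eq}}\sigma-b_{\mathrm{eq}}\big\|_1,
\qquad \mathrm{score}_j(v):=V(\sigma+ve_j)-V(\sigma).
\]
The rule chooses a value of least score and breaks ties toward $\xs_j$.

For either rule, a \emph{CPR rounding} is the vector of integer values that sequential CPR returns for some order. On our instances no order ever empties the box, so the treatment of contradictions plays no role.

\subsection{Two models of a rounder}

\paragraph{Parallel rounders.} An $\NC$ algorithm reads the whole instance and runs in polylogarithmic time on polynomially many processors. A sweep is such a computation. On instances where propagation takes polylogarithmically many sweeps, this model therefore includes every rounder that uses polylogarithmically many batches and chooses them in $\NC$.

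The \emph{lexicographically first maximal independent set} (LFMIS) of a graph with ordered vertices is the unique set that contains a vertex if and only if it contains none of that vertex's earlier neighbors. Deciding whether the last vertex belongs to the LFMIS is $\PP$-complete under logarithmic-space reductions~\citep{Cook,GHR}.

\paragraph{Black-box rounders.} A \emph{call} submits a box $B\subseteq B_0$ that restricts only integer variables. The answer says whether $\Prop(B)$ is empty. If it is not, the answer gives the domains of the integer variables in $\Prop(B)$ and all scores of the unfixed ones. A black-box rounder knows $B_0$ and $\xs$, may use randomness and unlimited computation, and sees the rows only through calls. A \emph{round} is a set of calls submitted together. Since $\Prop(\Prop(B)\cap B')=\Prop(B\cap B')$, sequential CPR is a black-box rounder, and so is the guarded rounder with either of its schedules.

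%======================================================================
\section{Lower bounds for the violation-guided rule}
\label{sec:viol}

In this section, we build binary programs on which the violation-guided rule computes an LFMIS in every order. Section~\ref{sec:potential} shows that the rule can be made to follow a prescribed potential, and Section~\ref{sec:walk} designs the potential. Sections~\ref{sec:viol-hard} and~\ref{sec:viol-calls} derive the bounds. We first explain why the direct encoding fails.

\begin{example}[one variable per vertex is not enough]
Give each vertex $v$ of a graph a binary $x_v$, and suppose that $V(\sigma)=\sum_v(1-\sigma_v)+2\sum_{vw}\sigma_v\sigma_w$, where the second sum runs over the edges, and that propagation fixes nothing. The rule sets $x_v=1$ exactly when no neighbor of $v$ has been set to $1$. In the natural order it returns the LFMIS. But every maximal independent set arises from some order, so a rounding can be found in $\NC$.
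\end{example}

\subsection{Steering the rule by a potential}
\label{sec:potential}

A \emph{pair program} has $n=2N$ binaries $x_j,\bar x_j$, the zero objective, the equations
\begin{equation}\label{eq:pair}
x_j+\bar x_j=1\qquad(j\in[N]),
\end{equation}
and further inequalities that hold at every point of $[0,1]^{2N}$ satisfying~\eqref{eq:pair}. On a pair program, one sweep either detects a violated equation or fixes the partner of each fixed variable. In the second case, every remaining bound is attained by a feasible solution in the box, so by soundness nothing else is tightened. In particular, $\Prop(B_0)=B_0$.

During CPR, the vector $\sigma=(x,\bar x)$ is thus a \emph{state}, by which we mean a binary vector with $x_j+\bar x_j\le1$ for all $j$. Pair $j$ is \emph{open} if $x_j=\bar x_j=0$, and $u(\sigma):=N-\sum_j(x_j+\bar x_j)$ counts the open pairs. Each decision closes one pair by one of two \emph{moves}: the $x$-move sets $x_j=1$, and the $\bar x$-move sets $\bar x_j=1$.

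We call $\Psi:\{0,1\}^{2N}\to\Z$ \emph{tabulated} if it is given as a sum of terms $\psi(w^\top\sigma)$, where $w$ is a nonnegative integer vector and $\psi$ is a table of integers indexed by $0,\dots,\|w\|_1$.

\begin{lemma}[realizing a potential]\label{lem:realize}
Let $\Psi$ be tabulated, and let $\kappa$ be any sufficiently large integer.
\begin{enumerate}[nosep,label=(\roman*)]
\item There are affine functions $h_1,\dots,h_L$ with integer coefficients such that $\Psi+\kappa=u+\sum_l(h_l)_+$ on $\{0,1\}^{2N}$.
\item There is a pair program with $V=\Psi+\kappa$ at every state that has an open pair.
\end{enumerate}
If the number, lengths and entries of the tables are polynomially bounded, then $\kappa$ and all coefficients can be taken polynomially bounded, and both objects can be computed in logarithmic space.
\end{lemma}
\begin{proof}
(i) Consider one term, and put $r=w^\top\sigma$ and $C=2\max|\psi|$. The function $\phi(r)=\psi(r)+Cr^2$ has second differences $\lambda_i=\phi(i+1)-2\phi(i)+\phi(i-1)\ge0$. On $\{0,\dots,\|w\|_1\}$, it is therefore an affine function plus $\sum_{i\ge1}(\lambda_i(r-i))_+$. For binary $\sigma$, we have $-\sigma_a\sigma_b=(\sigma_a-\sigma_b)_+-\sigma_a$, and hence
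\[
-Cr^2=\sum_{a,b}Cw_aw_b\big((\sigma_a-\sigma_b)_+-\sigma_a\big).
\]
Summing over the terms writes $\Psi-u$ as an affine function $h$ plus positive parts of affine functions, all with integer coefficients. Once $h+\kappa\ge0$ on the cube, we can replace $h+\kappa$ by $(h+\kappa)_+$.

(ii) For $i\in[N]$, let
\[
\gamma_i:=x_i+\bar x_i+\sum_{j<i}(1-x_j-\bar x_j).
\]
Choose an integer $M\ge0$ with $h_l\le M$ on $[0,1]^{2N}$ for all $l$, and add to~\eqref{eq:pair} the rows $h_l\le M\gamma_i$ for all $l$ and $i$. Equations~\eqref{eq:pair} imply $\gamma_i=1$, so this is a pair program. At a state, $\gamma_i$ is a nonnegative integer, and it vanishes exactly when $i$ is the first open pair. If a pair is open, the added rows therefore contribute $\sum_l(h_l)_+$ to $V$, and the equations contribute $u$.

All coefficients are sums of products of a bounded number of table entries, weights and indices, which gives the last claim.
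\end{proof}

We use the lemma through the following observation.
\begin{equation}\label{eq:steer}
\parbox{0.85\linewidth}{If one move of an open pair strictly lowers $V$ and the other strictly raises it, then a decision on either variable of the pair results in the lowering move.}
\end{equation}
Indeed, the score of $0$ is zero and the score of $1$ is the change in $V$. If the variable of the lowering move is decided, the rule sets it to $1$. If its partner is decided, the rule sets the partner to $0$, and propagation makes the same move. No tie occurs, so $\xs$ is irrelevant.

\subsection{A potential that works in every order}
\label{sec:walk}

Let $H$ be a graph on $\{0,\dots,d-1\}$, and let $m\ge d+3$. Extend $H$ to a graph on the \emph{positions} $\{0,\dots,m\}$ by joining $d-1$ to each of $d,\dots,m-3$. Let $J$ be the LFMIS of the extended graph, so that $J\cap\{0,\dots,d-1\}$ is the LFMIS of $H$. The first element of $J$ outside $H$ is
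\begin{equation}\label{eq:vstar}
v^\star=\begin{cases}m-2&\text{if }d-1\in J,\\ d&\text{otherwise.}\end{cases}
\end{equation}
Two positions \emph{conflict} if they are adjacent, or if they are the same vertex of $H$.

We take $N=m^2$ pairs and split them into $m$ \emph{groups} of $m$ pairs. At a state, let $y_g$ and $z_g$ be the sums of the $x_j$ and of the $\bar x_j$ over group $g$. The group is at position $y_g$. It is \emph{walking} if $z_g=0$ and \emph{settled} otherwise. Let $k_v$ be the number of settled groups whose position conflicts with $v$, and call $v$ \emph{blocked} if $k_v\ge1$.

We want each group to walk past the blocked positions and to settle for good at the first unblocked one. To this end, put $\alpha=4m^3+1$ and $\Lambda=\alpha(m+2)$, let $Q$ be the number of unordered pairs of settled groups in conflicting positions, and define
\begin{equation}\label{eq:psi}
\Psi:=\sum_{g\text{ walking}}\ \sum_{v<y_g}(1-2k_v)\;+\sum_{g\text{ settled}}\big(\alpha(y_g-m)-z_g\big)\;+\;\Lambda Q .
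\end{equation}
After expanding $k_v$ and $Q$, each term of $\Psi$ depends on the counts of at most two groups. These counts are the base-$(m+1)$ digits of one linear form in $\sigma$. So $\Psi$ is tabulated, with $O(m^2)$ tables of length $O(m^4)$ and polynomially bounded entries, and the tables can be computed from $H$ in logarithmic space.

\begin{lemma}[the groups compute the LFMIS]\label{lem:walk}
Start from $\sigma=0$ and close pairs in any order, each by a move that lowers $\Psi$. At every step, each open pair has one move that strictly lowers $\Psi$ and one that strictly raises it. Once at most one pair is open, each vertex of the LFMIS of $H$ holds exactly one group, and all other groups are at $v^\star$.
\end{lemma}
\begin{proof}
\emph{Step 1: the moves.} Suppose that $Q=0$ and that group $g$ has an open pair, so that $y_g\le m-1$. The first sum in~\eqref{eq:psi} has absolute value at most $2m^3$, so a move changes it by at most $\alpha-1$.

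If $g$ is settled, its $\bar x$-move changes $\Psi$ by $-1$. Its $x$-move raises the second sum by $\alpha$ and cannot lower $Q$, so it raises $\Psi$.

If $g$ is walking at position $v$, its $x$-move changes $\Psi$ by $1-2k_v$. Its $\bar x$-move changes $\Psi$ by
\[
\alpha(v-m)-1+\Lambda k_v+\theta,\qquad|\theta|\le\alpha-1.
\]
This is at most $-2$ if $k_v=0$, and at least $\Lambda-\alpha(m+1)>0$ if $k_v\ge1$.

In every case the two moves have strictly opposite signs. The lowering move keeps a settled group in place, advances a walking group whose position is blocked, and settles a walking group whose position is not. In particular, $Q$ remains $0$, and a blocked position remains blocked. So all positions below that of any group are blocked.

\emph{Step 2: groups settle only in $J$.} We use induction on the moves. Suppose that all settled groups are in $J$. Since $J$ is independent, a position $w\in J$ can then be blocked only if $w<d$ and a group is settled at $w$ itself. Now let a group settle at $v$. Every $w\in J$ with $w<v$ is blocked, so it holds a settled group. As $v$ is not blocked, it has no earlier neighbor in $J$. Hence $v\in J$.

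\emph{Step 3: the final positions.} By Step~2, $v^\star$ is never blocked, so all positions are at most $v^\star\le m-2$. When at most one pair is open, every group has $y_g+z_g\ge m-1$ and is therefore settled, either at $v^\star$ or at a vertex of the LFMIS of $H$. Since $Q=0$, each vertex of $H$ holds at most one group. There are $m>d$ groups, so one of them has reached $v^\star$. All vertices of $H$ are thus blocked, and by Step~2 each one in $J$ holds a group.
\end{proof}

\subsection{Hardness for parallel rounders}
\label{sec:viol-hard}

When $m$ is much larger than $d$, almost all groups end at $v^\star$. By~\eqref{eq:vstar}, almost every coordinate of the rounding then carries the answer to the LFMIS problem.

\begin{theorem}[hardness of approximate agreement]\label{thm:viol}
Fix $\delta\in(0,\frac12)$. Suppose that an $\NC$ algorithm, given any pair program with sufficiently many variables $n$ and the LP point $\xs=(\frac12,\dots,\frac12)$, returns a vector that agrees with some violation-guided CPR rounding in at least $n/2+n^{1/2+\delta}$ coordinates. Then $\PP=\NC$. If the algorithm is randomized and succeeds with probability at least $\frac23$, then every problem in $\PP$ has a bounded-error randomized $\NC$ algorithm.
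\end{theorem}
\begin{proof}
Given $H$, take $m=(2d+4)^{\lceil1/(2\delta)\rceil}$ and build the pair program of Lemma~\ref{lem:realize}(ii) for~\eqref{eq:psi}. This takes logarithmic space, and $n=2m^2$. Consider sequential CPR in any order. Its first $N-1$ decisions compare only states with an open pair, where $V=\Psi+\kappa$. By~\eqref{eq:steer} and induction, they are lowering moves as in Lemma~\ref{lem:walk}. The last decision adds at most $1$ to $\sum_jx_j$. Hence every CPR rounding satisfies $(m-d)v^\star\le\sum_jx_j\le mv^\star+1$, and~\eqref{eq:vstar} gives
\[
\sum_jx_j\ge N-(d+2)m\quad\text{if }d-1\in J,\qquad\quad
\sum_jx_j\le(d+2)m\quad\text{otherwise.}
\]
So the rounding differs in at most $2(d+2)m$ coordinates from $(x,\bar x)=(\mathbf 1,\mathbf 0)$ in the first case, and from $(\mathbf 0,\mathbf 1)$ in the second. Since $n^{1/2+\delta}>m^{1+2\delta}\ge2(d+2)m$, the returned vector agrees with the correct one of these two points in more than $n/2$ coordinates, and hence with the other in fewer. Counting agreements decides whether $d-1$ belongs to the LFMIS of $H$.
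\end{proof}

The threshold is sharp up to its lower-order term. By Chebyshev's inequality, a uniformly random vector agrees with any given rounding in at least $n/2-\sqrt n$ coordinates with probability at least $\frac34$.

Pair programs are trivial to solve, and one may care only that a rounder finds a solution whenever the sequential rule does. The next result shows that this weaker goal is also hard, even if it is required only where the rule succeeds in every order.

\begin{proposition}[hardness of matching the rule's success]\label{prop:feas}
From a graph $H$ one can compute, in logarithmic space, a mixed-binary program and an optimal point $\xs$ of its relaxation with the following properties. Every propagation in CPR takes one sweep. Every violation-guided CPR rounding extends to a feasible solution. The LFMIS of $H$ can be read off the binaries of any feasible solution in $\NC$.
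\end{proposition}
\begin{proof}
Take $m=2d+4$, the zero objective and the equations~\eqref{eq:pair}.

\emph{Step 1: rows that check the positions.} Introduce continuous variables $\mu_{gv},\omega_{ab},\xi\in[0,1]$, for each group $g$, position $v$ and indices $a,b$ in a common group. Write $o_v=\sum_g\mu_{gv}$, and impose
\begin{gather*}
\sum_v\mu_{gv}=1,\qquad\sum_vv\mu_{gv}=\sum_{a\in g}x_a,\qquad\sum_vv^2\mu_{gv}\le\sum_{a,b\in g}\omega_{ab},\\
\omega_{ab}\le x_a,\qquad\omega_{ab}\le x_b,\qquad\xi\le x_1,\qquad\xi\le1-x_1,\\
o_v+o_w\le1\quad(vw\in E(H)),\qquad o_v+\sum_{w<v:\,vw\in E(H)}o_w+2\xi\ge1\quad(v<d).
\end{gather*}
For binary $x$, these rows force $\xi=0$ and give the distribution $\mu_g$ mean $y_g$ and second moment at most $y_g^2$. So $\mu_g$ is the point mass at $y_g$, and $o_v$ counts the groups at $v$. The last line then forces the occupied vertices of $H$ to be its LFMIS. Conversely, the final positions of Lemma~\ref{lem:walk} satisfy all rows with $\omega_{ab}=x_ax_b$. For $\xs$, set $x$, $\bar x$, $\omega$ and $\xi$ to $\frac12$, and let each $\mu_g$ be the point mass at $m/2\ge d$.

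\emph{Step 2: rows that steer the rule.} In the rows of Step~1, replace $x_j$ by the sum $p_j+q_j$ of two free continuous variables, and add the equations $x_j-p_j-q_j=0$. These equations contribute $\sum_jx_j$ to $V$, while the rows of Step~1 now contribute a constant. Apply Lemma~\ref{lem:realize}(i) to $\Psi-\sum_jx_j$, and add the rows $h_l\le s_l+s_l'$ with free continuous $s_l,s_l'$. The feasible binaries are unchanged, and $\xs$ extends to the new variables in the evident way. Now $V-\Psi$ is constant on all states.

A row with two free variables tightens no bound. The remaining rows other than~\eqref{eq:pair} contain only $\mu$, $\omega$ and $\xi$, and none of them tightens the bounds $[0,1]$. So only~\eqref{eq:pair} propagates. By~\eqref{eq:steer}, all $N$ decisions follow Lemma~\ref{lem:walk}, and the rounding extends to a feasible solution by Step~1.
\end{proof}

\subsection{A linear bound on the number of calls}
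\label{sec:viol-calls}

For black-box rounders, a simpler potential gives an unconditional bound.

\begin{theorem}[linearly many calls]\label{thm:viol-calls}
For every $n=4k+4$ with $k\ge1$, there is a distribution on pair programs with $n$ variables and a common LP point on which every black-box rounder that makes fewer than $n/4-1$ calls returns a violation-guided CPR rounding with probability at most $\frac12$.
\end{theorem}
\begin{proof}
Here $N=2k+2$. Draw independent uniform bits $s_1,\dots,s_k$, set $\eta_{2i-1}=s_i$ for $i\in[k]$, and set $\eta_t=0$ for all other $t\ge0$. With $y=\sum_jx_j$ and $t=\sum_j(x_j+\bar x_j)$, let $\Psi=-t$ if $y\equiv\eta_t\pmod2$, and $\Psi=2-t$ otherwise. This is a table in $y+(N+1)\sum_j\bar x_j$. Apply Lemma~\ref{lem:realize}(ii) with one $\kappa$ for all choices of $s$, and take $\xs_j=\frac13$ and $\bar x^*_j=\frac23$.

At a state with $y\equiv\eta_t$, exactly one of the two moves leads to a state with $y\equiv\eta_{t+1}$. It changes $\Psi$ by $-1$, and the other move changes it by $+1$. By~\eqref{eq:steer}, the first $N-1$ decisions therefore increase $y$ exactly when $\eta$ changes, which happens $2\sum_is_i$ times. Every CPR rounding thus has $\lfloor y/2\rfloor=\sum_is_i$.

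In the answer to a call, emptiness and the domains do not depend on $s$. If $t$ pairs are closed, the scores depend on $s$ only through $\eta_t$ and $\eta_{t+1}$, and hence through at most one bit. Give the rounder that bit. After fewer than $k$ calls, some bit is still uniform given everything the rounder has seen, and so is the parity of $\sum_is_i$.
\end{proof}

Sequential CPR makes $n/2$ decisions on these instances, so the bound is tight up to a factor of about two. Under the plain rule, one batch containing all variables would be accepted, because the nearest rounding of $\xs$ is feasible. The linear cost comes from the violation-guided rule alone.

%======================================================================
\section{Lower bounds for general integers}
\label{sec:gen}

In this section, we turn to the plain rule. The idea is to constrain only the sums $T_k$ of the $k$ largest integer variables. Such constraints are symmetric, so the order cannot matter, and the $k$-th decision is the one that determines $T_k$. Section~\ref{sec:sym} gives the construction, and Sections~\ref{sec:gen-hard} and~\ref{sec:gen-rounds} apply it.

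\begin{example}[a path on three vertices]
Let $x_1,x_2,x_3\in\{0,\dots,10\}$, and put $(t_1,t_2,t_3)=(T_1-9,\,T_2-15,\,T_3-18)$. Impose $t_k\le1$, $t_1+t_2\le1$ and $t_2+t_3\le1$. Give each variable in turn its largest feasible value. In any order, the values are $10$, then $5$, then $4$. The result has $t=(1,0,1)$, which is the LFMIS of the path.
\end{example}

\subsection{Making the order irrelevant}
\label{sec:sym}

Fix integers $n\ge2$ and $K\ge1$. A \emph{triangular packing system} is a finite set of rows
\[
L_r(t):=t_k+\sum_{h<k}a_{rh}t_h\le b_r,\qquad a_{rh}\in\Z_{\ge0},\quad b_r\in\Z,
\]
where $k\in[n]$ is the \emph{level} of row $r$. We require that it contain $t_k\le K$ for every $k$, and no other row of level~$1$. Its \emph{greedy solution} $\hat t$ takes $\hat t_k$ as large as the rows of level $k$ allow, for $k=1,\dots,n$ in turn. We also require $\hat t\ge0$. Define
\[
\beta_k:=3K\sum_{h\le k}(n-h+1),\qquad\tau_k:=\beta_k+\hat t_k,\qquad v_k:=\tau_k-\tau_{k-1},\qquad U:=(3n+1)K,
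\]
with $\tau_0=0$. Since $v_k$ is within $K$ of $3K(n-k+1)$ and $\hat t_1=K$, we have $U=v_1>v_2>\dots>v_n>0$.

The \emph{symmetrized program} has general integers $x_1,\dots,x_n\in[0,U]$ and one binary $f$. To express the sums $T_k$, take a binary tree of height $\lceil\log_2n\rceil$ with leaves $1,\dots,n$. An internal node $\nu$ with $n_\nu$ leaves below it has continuous variables $T^\nu_k\in[0,kU]$ for $k\in[n_\nu]$. We write $T^j_1:=x_j$ at a leaf, $T^\nu_0:=0$ at every node, and $T=(T_1,\dots,T_n)$ for the variables of the root. With $M:=\max_rL_r(U,2U,\dots,nU)$, the rows are
\begin{align}
T^\lambda_a+T^\mu_b&\le T^\nu_{a+b}&&\text{for $\nu$ with children $\lambda,\mu$, }0\le a\le n_\lambda,\ 0\le b\le n_\mu,\label{eq:tree}\\
L_r(T)+3Mf&\le b_r+L_r(\beta)+3M&&\text{for each row $r$},\label{eq:top}\\
x_j-3f&\le U-2&&\text{for }j\in[n].\label{eq:switch}
\end{align}
For $f=1$, row~\eqref{eq:top} reads $L_r(T-\beta)\le b_r$. For $f\le\frac23$, it holds on the whole box, because $b_r+L_r(\beta)\ge L_r(\tau)\ge0$. The LP point $\xs$ has $x_j=U$, $T^\nu_k=kU$ and $f=\frac23$.

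\begin{theorem}[all orders give the same values]\label{thm:sym}
The symmetrized program has the following properties.
\begin{enumerate}[nosep,label=(\roman*)]
\item The point $\xs$ is the unique point of the LP relaxation that minimizes the pump's distance $\sum_j|x_j-U|+|f|$ to the target $(x,f)=(U,\dots,U,0)$.
\item $\Prop(B_0)=B_0$, and propagation from any box takes at most $2\lceil\log_2n\rceil+1$ sweeps.
\item In every order, plain CPR sets $f=1$ and gives the value $v_k$ to the $k$-th general integer that it visits. These values extend to a feasible solution.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The point $\xs$ satisfies all rows. By~\eqref{eq:switch}, the distance of any LP-feasible point is at least $n(2-3f)_++f\ge\frac23$. Equality requires $f=\frac23$ and $x_j=U$ for all $j$, and then~\eqref{eq:tree} forces $T^\nu_k=kU$.

(ii) In $B_0$, a row~\eqref{eq:tree} gives only $T^\nu_{a+b}\ge0$ and upper bounds $(a+b)U$. A row~\eqref{eq:top} holds for $f=0$ and any $T$, and for $f=1$ and $T=0$. A row~\eqref{eq:switch} holds at $(x_j,f)=(0,0)$ and $(U,1)$. So no row tightens $B_0$.

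In any box, lower bounds are raised only from children to parents by~\eqref{eq:tree}, and from $x_j$ to $f$ by~\eqref{eq:switch}. These deductions use only lower bounds, so all lower bounds are final after $\lceil\log_2n\rceil$ sweeps. The upper bounds of $T$ and $f$ come from~\eqref{eq:top}, use only lower bounds, and are final one sweep later. The other upper bounds pass down the tree, or from $f$ to $x_j$, in at most $\lceil\log_2n\rceil$ further sweeps.

(iii) Let $j_1,\dots,j_n$ be the order in which the general integers are visited. Consider the point with $x_{j_k}=v_k$ and $f=1$, in which $T^\nu_k$ is the sum of the $k$ largest $x_j$ below $\nu$. It has $T=\tau$, so it is feasible. We show by induction that every decision agrees with this point. By soundness, the point then stays in the box.

When $f$ is visited, its domain contains $1$, which is the value nearest to $\frac23$. When a general integer is visited, it receives its upper bound. So $x_{j_1}$ receives $U=v_1$, after which~\eqref{eq:switch} forces $f=1$.

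Now let $x_{j_1},\dots,x_{j_k}$ be fixed at $v_1,\dots,v_k$, where $1\le k<n$. No row~\eqref{eq:tree} tightens the current box, so for $a\ge1$,
\[
\lb(T^\nu_{a+b})\ge\lb(T^\lambda_a)+\lb(T^\mu_b),\qquad
\ub(T^\lambda_a)\le\ub(T^\nu_{a+b})-\lb(T^\mu_b),
\]
and likewise with the children exchanged. The first inequality gives $\lb(T^\nu_{|S|})\ge\sum_{j\in S}\lb(x_j)$ for every set $S$ of leaves below $\nu$. In particular, $\lb(T_h)\ge\tau_h$ for $h\le k$. The row~\eqref{eq:top} of level $k+1$ that is tight at $\hat t$ therefore gives $\ub(T_{k+1})\le\tau_{k+1}$. Apply the second inequality along the path from the root to $j_{k+1}$, taking for $a$ and $b$ the numbers of leaves among $j_1,\dots,j_{k+1}$ below the two children. This yields
\[
\ub(x_{j_{k+1}})\le\tau_{k+1}-(v_1+\dots+v_k)=v_{k+1}.
\]
The feasible point is in the box, so equality holds and $x_{j_{k+1}}$ receives $v_{k+1}$.
\end{proof}

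\subsection{Hardness for parallel rounders}
\label{sec:gen-hard}

The construction uses one general integer per greedy step, so it preserves the length of the computation.

\begin{corollary}\label{cor:gen}
Consider symmetrized programs with $n$ general integers in $\{0,\dots,3n+1\}$, with $O(n^2)$ rows of at most three nonzeros each, and with polynomially bounded coefficients. If a plain CPR rounding of these programs can be found in parallel time $t(n)$ on polynomially many processors, then so can the LFMIS of any $n$-vertex graph, in time $t(n)+\log^{O(1)}n$. In particular, no $\NC$ algorithm finds one unless $\PP=\NC$.
\end{corollary}
\begin{proof}
Take $K=1$ and a row $t_k+t_h\le1$ for each edge. Then $\hat t$ is the indicator vector of the LFMIS. By Theorem~\ref{thm:sym}(iii), sorting any CPR rounding gives $v$, whose prefix sums are $\tau=\beta+\hat t$.
\end{proof}

\subsection{The exact number of rounds}
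\label{sec:gen-rounds}

We now choose the packing system so that a round of calls reveals only one of its right-hand sides.

\begin{theorem}[sequential CPR is optimal]\label{thm:rounds}
For all $n\ge2$ and $p\ge1$, there is a distribution on symmetrized programs with $n$ general integers, $U=O(n^2p^2)$ and encoding length polynomial in $n$ and $\log p$, such that the following holds. Every black-box rounder that uses at most $n-2$ rounds of at most $p$ calls returns a plain CPR rounding with probability at most $\frac13$. Sequential CPR returns one after $n-1$ calls.
\end{theorem}
\begin{proof}
For the last claim, visit $f$ last. The first $n-1$ decisions need one call each, and these calls determine the value of $f$ and of the remaining general integer.

For the lower bound, put $K=9np^2$ and $W=2nU+1$. Draw $s_2,\dots,s_n$ independently and uniformly from $[K]$. Besides $t_k\le K$, take the \emph{hidden rows}
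\[
\sum_{h=2}^kW^{k-h}t_h\le\sum_{h=2}^kW^{k-h}s_h\qquad(k=2,\dots,n).
\]
Then $\hat t_k=s_k$ for $k\ge2$. By Theorem~\ref{thm:sym}(iii), every CPR rounding has $\sum_jx_j=\beta_n+s_n$, so the rounder must determine $s_n$. Neither $B_0$ nor $\xs$ depends on $s$.

\emph{Step 1: what one call reveals.} By the proof of Theorem~\ref{thm:sym}(ii), the lower bounds that propagation derives from a call are integers that do not depend on $s$. Let $\ell_h$ be that of $T_h$, and put $\varepsilon_h:=\ell_h-\beta_h-s_h$ for $h\ge2$. These are integers with $|\varepsilon_h|\le nU$. Suppose that at least two of them are nonzero, and let $k<k'$ be the first two such indices. We claim that the answer is determined by the call together with $k$, $\varepsilon_k$ and the sign of $\varepsilon_{k'}$.

At $T=\ell$ and $f=1$, the hidden row of level $i$ has slack $0$ for $i<k$. For $i\ge k$, its slack is
\[
W^{i-k}(-\varepsilon_k-\theta_i),\qquad\theta_i:=\sum_{k<h\le i}W^{k-h}\varepsilon_h .
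\]
Since $nU/(W-1)=\frac12$, we have $|\theta_i|\le\frac12$. For the same reason, $\theta_i$ has the sign of $\varepsilon_{k'}$ for $i\ge k'$, and it is zero for $i<k'$.

If $\varepsilon_k>0$, the row of level $k$ forces $f\le0$. Then either the box is empty or the hidden rows have no further effect. If $\varepsilon_k<0$, all these slacks are nonnegative, so the hidden rows do not restrict $f$, and they have no effect at all unless $\lb(f)=1$. In that case, they bound $T_h$ by $\ell_h$ plus the least ratio of slack to coefficient. This bound
\begin{itemize}[nosep]
\item equals $\ell_h$ for $2\le h<k$;
\item has integer part $\ell_k-\varepsilon_k-1$ if $\varepsilon_{k'}>0$, and $\ell_k-\varepsilon_k$ otherwise, for $h=k$;
\item is at least $W/2>nU$, and hence has no effect, for $h>k$.
\end{itemize}
Upper bounds pass down the tree by subtracting integers and taking minima. So only their integer parts affect emptiness and the integer domains. The rows~\eqref{eq:top} contribute nothing to $V$, so the scores add no information. This proves the claim.

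\emph{Step 2: one hidden value per round.} Fix the random choices of the rounder, and pad it to exactly $n-2$ rounds. Consider a simulation in which, after the calls of round $i$ are submitted, the rounder is told $s_{i+1}$ and, for each call, whether $\varepsilon_{i+2}>0$. Call round $i$ \emph{lucky} if one of its calls has $\varepsilon_{i+1}=0$ or $\varepsilon_{i+2}=0$. In a round that is not lucky, each call has $k\le i+1$ and $k'\le i+2$, so by Step~1 its answer can be computed from what the rounder has been told. The simulation always computes the answers by this recipe, with a fixed default where it does not apply. It coincides with the real run unless one of its rounds is lucky.

In the simulation, $s_2,\dots,s_{i+1}$ determine the calls of round $i$. So some call has $\varepsilon_{i+2}=0$ with probability at most $p/K$. Given only $s_2,\dots,s_i$, these calls depend on $s_{i+1}$ through its comparisons with at most $p$ fixed numbers, which have at most $p+1$ joint outcomes. So some call has $\varepsilon_{i+1}=0$ with probability at most $p(p+1)/K$. In the same way, given $s_2,\dots,s_{n-1}$, there are at most $p+1$ possible outputs, and the output identifies $s_n$ with probability at most $(p+1)/K$. The real run therefore succeeds with probability at most
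\[
\frac{(n-2)(p^2+2p)+p+1}{K}\le\frac{3np^2}{K}=\frac13.\qedhere
\]
\end{proof}

On these instances, the batch of the guarded rounder contains every general integer. The batch fails, and the rounder falls back to sequential CPR. Theorem~\ref{thm:rounds} shows that no black-box recovery from the failed batch, such as splitting it or reordering it at random, can finish in fewer than $n-1$ rounds in total.

%======================================================================
\section{Conclusion}
\label{sec:conclusion}

We have asked how far batching can go under the guarantee that the output is a CPR rounding for some order. With exact propagation, the violation-guided rule on binaries and the plain rule on general integers are both $\PP$-hard under this guarantee, even when each propagation is easy to parallelize. For black-box rounders, the first needs linearly many calls, and the second needs as many rounds as sequential CPR. These are worst-case statements about constructed instances, and they are consistent with the speedups that batching gives in practice.

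Two questions remain open. Our reduction for the violation-guided rule uses at least $d^2$ binaries for a graph on $d$ vertices, and Theorem~\ref{thm:viol-calls} counts calls and not rounds. So we do not exclude a rounder for that rule with about $\sqrt n$ rounds of polynomially many calls. Also, our general-integer instances use continuous variables, and we do not know whether a linear number of rounds is needed on pure-integer programs with polynomially many rows.

\end{document}
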